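# k-Connected Components of DBSCAN Clusters in MapReduce: P-Completeness and a Conditionally Tight Round Exponent for k ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghamolaei and Ghodsi proposed splitting planar DBSCAN clusters into biconnected components in a constant number of MapReduce rounds, assuming that the clusters are small and have constant diameter. We study how far this extends to maximal $k$-connected subgraphs, for fixed $k$.

We prove that finding these subgraphs in a unit disk graph is P-complete for every $k\ge5$. If the points may lie in a slab of any fixed positive thickness, it is P-complete for every $k\ge3$.

In both settings, for $n$ points and local memory $m=n^\alpha$ with $0<\alpha<1$, no algorithm takes $O(n^{1-\varepsilon}/\sqrt m)$ rounds for any $\varepsilon>0$. This bound assumes that chains of table lookups cannot be parallelized, a hypothesis whose random-oracle version is known. We give an algorithm with $O((n/\sqrt m)\log n)$ rounds on polynomially many machines. On such machines, clusters of diameter at most $\sqrt m$ take $O(1)$ rounds. Under the hypothesis, $O(\sqrt m)$ rounds do not suffice at diameter $m^{1/2+\varepsilon}$.

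**MSC(2010):** Primary: 68Q17; Secondary: 68W10, 05C40.

**Keywords:** Massively parallel algorithms, lower bounds, unit disk graph, vertex connectivity, clustering.

## 1. Introduction

Density-based clustering (DBSCAN) [2] joins nearby points of dense regions, so a thin chain of points can merge two unrelated groups. Aghamolaei and Ghodsi [1] added a last step to DBSCAN that splits each cluster into biconnected components. Their constant-round MapReduce algorithms assume, among other things, that the points are in the plane and that each cluster has constant diameter and fits in one machine.

Biconnectivity only separates groups that are joined through a single point. Two natural improvements are to ask for higher connectivity and to drop the assumptions on the clusters. We show that making both changes lets a single cluster simulate an arbitrary circuit, and we determine the cost in rounds under a hardness hypothesis.

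### 1.1. Problem Definition.

The input is a set $P$ of $n$ points with $O(\log n)$-bit integer coordinates and a radius $r$. The unit disk graph (UDG) $G$ joins the pairs at distance at most $r$. For a fixed integer $k$, we consider two problems:

- **$k$-Connected Components:** Find the maximal $k$-vertex-connected subgraphs of $G$. For $k=2$, these are the biconnected components.
- **$k$-Core:** Find the largest subgraph of $G$ with minimum degree at least $k$. This is what remains when the density test of DBSCAN is repeated on the surviving points until nothing changes.

A component must be $k$-connected on its own, so paths through points outside it do not count.

We also allow $P$ to lie in a *slab* $\mathbb R^2\times[0,\theta r]$, for a constant $0<\theta\le1$. The two *hard settings* are $k\ge5$ in the plane and $k\ge3$ in a slab.

### 1.2. Literature Review.

**1.2.1. Geometric Connectivity in MapReduce.** Chang and Zheng [3] compute the connected components of embedded planar graphs in $O(1)$ rounds, for any polynomial local memory. Gan, Wirth and Zhang [4] solve approximate DBSCAN in fixed dimension in $O(1)$ rounds when the memory exponent is large enough. Biconnected components of sparse graphs take $O(\log n)$ rounds by simulating [5]. The conditional lower bounds of Yaroslavtsev and Vadapalli [6] for Euclidean clustering are logarithmic and use logarithmic dimension.

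**1.2.2. Cores and Highly Connected Subgraphs.** In general graphs and for $k\ge3$, the $k$-core problem is P-complete (Anderson and Mayr [7]), and so is finding a $k$-connected subgraph (Kirousis, Serna and Spirakis [8]). We use the idea of [7] that vertex deletions can carry the signals of a circuit. Polynomial round lower bounds for cores of general graphs are known in the CONGEST model [10].

The obstacle in the plane is that signals must cross. Couto and Fernandes [9] prove that the $k$-core problem has no planarizing gadget. For the related sandpile model, large neighborhoods are known to permit crossings [11, 12]. Our crossing works from $k=5$ on, and the surviving graph stays $k$-connected. We know of no earlier P-completeness result or polynomial MapReduce lower bound for either problem on UDGs.

**1.2.3. Memory in Cyclic Circuits.** Heath, Kolesnikov and Ostrovsky [13] and Heath [14] showed that circuits with cycles can simulate random access with polylogarithmic overhead. We use their insight, but we must bound the area of a drawing, which can be quadratic in the number of gates. We therefore build a different memory. It spreads addresses at random over modules, as in PRAM simulations [15].

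### 1.3. Hardness in MapReduce.

An unconditional superconstant round lower bound for a problem in P, with polynomial local memory and polynomially many machines, would separate P from NC$^1$ [16]. So our round lower bounds use an assumption.

A *lookup chain* consists of a table $D$ with $S$ entries of $\ell$ bits, a Boolean circuit $F:\{0,1\}^{2\ell}\to\{0,1\}^{\ell}$, a state $z_0\in\{0,1\}^\ell$, and a length $T$. Here $S$ is a power of four and $|F|\ge\ell\ge\log_2S$. The task is to compute $z_T$, where
$$z_t=F\big(z_{t-1},\,D[\operatorname{addr}(z_{t-1})]\big)$$
and $\operatorname{addr}(z)$ is the first $\log_2S$ bits of $z$.

**Hypothesis 1.1.** *Fix any $\gamma,\varepsilon\in(0,1)$ and $\tau,\kappa>0$. No algorithm on $S^{O(1)}$ machines with memory $O(S^\gamma)$ solves all lookup chains with $T=\lceil S^\tau\rceil$ and $|F|\le S^\kappa$ in $O(T^{1-\varepsilon})$ rounds with probability at least $3/5$.*

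The hypothesis comes from Chung, Ho and Sun [17, Theorem 1.1], who analyze a lookup chain whose step function is a random oracle. They prove that $o(T/\log^2T)$ rounds give success probability at most $1/3$, even if each machine can hold a small constant fraction of the table. They take $T$ at least the size of the table; shorter chains are covered by concatenating them. Replacing the oracle by a concrete hash function, as they propose, is the unproved step.

### 1.4. Contributions.

Let $m=n^\alpha$, with $0<\alpha<1$, be the memory of a machine.

- **P-Completeness:** Both problems are P-complete in both hard settings, even for one cluster of bounded degree (Theorem 3.3). In a slab, $k=3$ is the first hard value, unless $\mathrm{P}=\mathrm{NC}$.
- **Round Lower Bound:** Under Hypothesis 1.1, neither problem can be solved in $O(n^{1-\varepsilon}/\sqrt m)$ rounds in a hard setting (Theorem 3.6). This excludes $O(\sqrt n)$ rounds for every $\alpha<1$.
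- **Matching Algorithms:** In the plane or a slab, the $k$-core takes $O(n/\sqrt m)$ rounds with linear total memory. The $k$-connected components take $O((n/\sqrt m)\log n)$ rounds on $n^{O(k)}$ machines (Theorem 3.8).
- **The Diameter Assumption:** With polynomially many machines, $O(1)$ rounds suffice up to diameter $\sqrt m$. Under Hypothesis 1.1 and in a hard setting, $O(\sqrt m)$ rounds do not suffice for clusters with $m^{1+\varepsilon}$ points and diameter $m^{1/2+\varepsilon}$ (Theorems 3.6 and 3.8).

We do not settle $k=3$ and $k=4$ in the plane.

## 2. Preliminaries

### 2.1. Some Definitions from Graph Theory.

A graph is *$k$-connected* if it has more than $k$ vertices and stays connected after any $k-1$ or fewer are deleted. We identify vertex sets with induced subgraphs. We use two standard facts:

- The union of two $k$-connected subgraphs that share at least $k$ vertices is $k$-connected.
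- Adding a vertex with $k$ neighbors preserves $k$-connectivity.

We write $N(X)$ for the set of vertices outside $X$ that have a neighbor in $X$. *Peeling* deletes vertices of degree less than $k$, one at a time and in any order, and it ends at the $k$-core. A *cluster* is a connected component of $G$, and its diameter is measured in hops. Hidden constants may depend on $k$, $\alpha$ and $\theta$.

### 2.2. Theoretical Models for MapReduce.

Each machine has $O(m)$ words of $O(\log n)$ bits. In a round, it runs a polynomial-time computation in its memory and then sends and receives $O(m)$ words. Algorithms are uniform, and randomized algorithms succeed with probability at least $2/3$.

Unless stated otherwise, we allow any polynomial number of machines. Our lower bounds therefore apply to the class MRC [18] and to MPC with near-linear total memory. Sorting, broadcasting and aggregation take $O(1)$ rounds, and graph connectivity takes $O(\log n)$ rounds by PRAM simulation [19].

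### 2.3. Grids and Monotone Circuits.

A *monotone circuit* is a directed graph of AND and OR gates, possibly with cycles. Its value is the least fixed point. That is, all gates start false, an AND gate becomes true once all its inputs are true, and an OR gate becomes true once one input is true. An AND gate without inputs supplies the constant true. A cycle of one-input gates supplies the constant false.

At a constant factor in size, we assume that there are no loops and only two kinds of gates:

- AND gates with at most two inputs and one or two outputs;
- OR gates with two inputs and one output.

An unused output can be fed into a dummy cycle.

A *tiled circuit* is drawn on a grid of square tiles. Each tile has four *arms*, from its center to the midpoints of its sides, and is empty, a gate, or a crossing. A *wire* runs straight from a gate, through zero or more crossings, to another gate. It has the value of the gate where it starts. One-input AND gates serve to extend and turn wires.

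A *modular circuit* has its gates distributed over an $A\times B$ array of modules, with at most $\sigma$ gates in each. Every edge stays inside a module or joins two modules that share a side.

**Lemma 2.1.** *A modular circuit can be drawn as a tiled circuit on $O(A\sigma)\times O(B\sigma)$ tiles. The drawing of a module depends only on that module and its neighbors.*

*Proof.* Give each module a square of $9\sigma\times9\sigma$ blocks, each with a large constant number of tiles. Put gate $g\in\{0,\dots,\sigma-1\}$ of module $(I,J)$ in the diagonal block with index $9g+3(I\bmod3)+(J\bmod3)$. Reserve two tile rows of this block for its outputs and two tile columns for its inputs. A drawing of constant size connects the gate to these rows and columns.

Route an edge horizontally along its row and then vertically along its column. The route stays in the modules of its two endpoints. Two gates in the same row or column of blocks are at least three modules apart. So routes avoid the blocks of other gates, and they meet each other only at proper crossings. □

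## 3. The Round Complexity of k-Connected Components

Section 3.1 turns a tiled circuit into a point set with $O(1)$ points per tile. Section 3.2 draws a lookup chain in area about $T\sqrt S+S$. Section 3.3 combines them into the lower bound, and Section 3.4 gives the algorithms.

### 3.1. Circuits in a Single Cluster.

A wire becomes a sequence of small cliques, called *sites*, which are peeled exactly when the wire is true. A $k$-connected *backbone* fills the space between the wires and is never peeled. A site $v$ has a *weight* $w(v)$, which is its number of points. It also has a *reserve* $\rho(v)$, which is the number of backbone points, called *anchors*, that are placed for this site alone.

Let $r=101$, and let the tiles have side $2\Lambda$, where $\Lambda=200k+350$. A position $s$ on an arm is its distance from the center of the tile. In a slab, fix a rational $h$ with $0<h\le\min(1,\theta r)$. In the plane, let $h=1$. Put $\mu=h^2/700$ and $\delta=\mu/(3k)$.

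**3.1.1. Sites.** Each used arm has sites at $s=100,200,\dots,\Lambda-50$. Weights are $1$ and heights are $0$, apart from the following additions and changes.

- **Gate.** Add a site at the center. On each input arm, the site at $s=200$ has weight $2$. On the output arms, the sites at $s=100$ have weight $k-1$ for an AND gate with one output, weights $1$ and $k-2$ for an AND gate with two outputs, and weight $k-2$ for an OR gate.
- **Crossing in a slab.** Each of the two wires gets its own site at the center, and the site before it has weight $k-1$. Move the four sites at $s=100$ to $s=r-h^2/300$. Raise the three middle sites of the horizontal wire to height $h$.
- **Crossing in the plane.** The vertical wire gets a site $a$ at the center, and the site before it has weight $k-1$. Orient the $x$-axis along the horizontal wire, and replace the sites of that wire in $[-300,200]$ by these:

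| $x$ | $-300$ | $-240$ | $-180$ | $-80$ | $20$ | $120$ | $200$ |
|---|---|---|---|---|---|---|---|
| name | | | $b$ | $c$ | $d$ | | |
| weight | $1$ | $1$ | $2$ | $2$ | $1$ | $k-2$ | $1$ |

Every arm, used or not, also has $k$ single points called *bridges*, at $s=250+200i$ for $i=1,\dots,k$. A bridge has weight $1$.

Gate centers do not belong to wires. The predecessor of the first site of a wire and the successor of its last site are gate centers. A site is true or false according to its wire or gate. The following pairs are *neighbors*:

- a wire site and its predecessor or successor;
- a bridge and each site at distance $50$ from it;
- the two center sites of a slab crossing;
- the pairs $ac$ and $ad$ of a planar crossing.

For a wire site $v$, let $o(v)$ be the total weight of its neighbors other than its predecessor. Put $\rho(v)=0$ for all sites at tile centers, and $\rho(v)=k-1-o(v)$ for the others. Then
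$$\rho(v)+o(v)\le k-1\quad\text{for every wire site.}\tag{1}$$
Only the centers of crossings need a check. They have $o(v)=4$ in the plane and $o(v)=2$ in a slab, which is why we need $k\ge5$ and $k\ge3$. Also,
$$\rho(v)\ge w(v)-1\quad\text{for every site.}\tag{2}$$
Indeed, every wire site of weight $1$ has $o(v)\le k-1$. The sites $b$ and $c$ have weight $2$ and reserve $k-3$. Every other site of weight more than $1$ has weight at most $k-1$ and reserve $k-2$.

The sites with $s<80$ are the centers and $d$. All of them have $w=1$ and $\rho=0$.

**3.1.2. Points.**

---
**Algorithm 1** Points from a Tiled Circuit

**Input:** a tiled circuit with its sites and bridges
**Output:** a point set $P$

1. Put one point at each bridge and at each site with $s<80$.
2. For every other site $v$, at position $p$, let $u$ be a unit vector parallel to the plane, with component $7/25$ outward along the arm and $24/25$ across it. Write $w=w(v)$ and $\rho=\rho(v)$.
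   - The points of $v$ are $p+i\delta u$, for $i=1,\dots,w$.
   - The anchors of $v$ are $p+(r+j\delta)u$, for $j=w-\rho+1,\dots,w$.
3. In each closed tile, with the origin at its center, put a *node* at every $(x,y)\in(50\mathbb Z)^2$ with $|x|,|y|\ge150$. Also put a node on each side of each bridge, at distance $100$ across the arm.
4. Replace each node by $k$ distinct points within distance $k\delta$ of it.

---

The *backbone* consists of the points of the nodes, the bridges and the anchors. There are $O(1)$ points per tile, and scaling by a constant makes all coordinates integers.

**Lemma 3.1.** *The UDG of $P$ has the following properties.*

1. *Each site is a clique, and neighbors are completely joined. Point $i$ of a site $v$ is adjacent to exactly $\rho(v)-w(v)+i$ anchors of $v$. Points of sites have no other edges.*
2. *The backbone is $k$-connected.*

*Proof.* Point $i$ and anchor $j$ of the same site are at distance $r+(j-i)\delta$. So they are adjacent exactly when $j\le i$, and (2) gives the stated count.

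Every point is within $k\delta=\mu/3$ of its nominal position, which for an anchor is $p+ru$. Neighbors have nominal distance at most $r-\mu$. It remains to check that all other nominal distances from a site are at least $r+\mu$.

*Sites and bridges.* Non-neighbors are at least $120$ apart, with two exceptions. In a planar crossing, $d$ is at distance $\sqrt{10400}>101.9$ from $(0,\pm100)$. In a slab crossing, the center of one wire is at distance $\sqrt{(r-h^2/300)^2+h^2}\ge r+\mu$ from the two nearest off-center sites of the other wire.

*Nodes.* Every node is at least $\sqrt{50^2+100^2}>111$ from every site.

*Anchors of other sites.* In the coordinates of its arm, an anchor of a site at $s\ge80$ has nominal position $(s+28.28,\ 96.96)$. It is more than $108$ from the perpendicular axis of the tile. Another site on the same axis has an offset $\xi$ from $s$ with $|\xi|\ge60$. Its squared distance from the anchor is at least $r^2+\xi^2-56.56\,\xi>102^2$. All remaining sites are much farther away. This proves the first part.

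The nodes around a corner of the tiling form a connected grid of spacing $50$, which we call a pad. Across every arm, two pads are joined by $k$ bridges, each adjacent to a whole node on either side. Every anchor is within distance $70$ of a node. After $k-1$ deletions, every node keeps a point and every arm keeps a bridge, so the backbone stays connected. □

**Lemma 3.2.** *Let $H$ consist of the backbone and the points of the false sites. Then $H$ is the $k$-core of the UDG of $P$ and its only $k$-connected component.*

*Proof.* We first peel the true sites. Process the true gates in the order in which they become true, and delete each gate center followed by its output wires.

When a true AND gate is processed, its input wires are gone, so its center has $k-1$ remaining neighbors. The center of a true OR gate has at most $1+(k-2)$. Now suppose the predecessor of a wire site $v$ is gone, and delete the points of $v$ in increasing order. At its turn, point $i$ has degree at most
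$$(w(v)-i)+(\rho(v)-w(v)+i)+o(v)\le k-1$$
by (1). So the $k$-core is contained in $H$.

Every $k$-connected subgraph lies in the $k$-core, so it remains to show that $H$ is $k$-connected. Suppose that deleting a set $Z$ with $|Z|<k$ disconnects $H$. The rest of the backbone is connected. Hence some component $X$ of $H-Z$ contains only points of sites, and $N(X)\subseteq Z$, where neighborhoods are taken in $H$. We show that $|N(X)|\ge k$. We use two counts, and distinct sites contribute disjoint sets to them.

- (A) If $X$ meets a site $v$, then at least $\rho(v)$ points and anchors of $v$ are in $N(X)$. To see this, take the largest index $i$ of a point of $v$ in $X$. That point is adjacent to $w(v)-i$ later points and to $\rho(v)-w(v)+i$ anchors.
- (B) If $X$ misses a false site but meets one of its neighbors, then the whole site is in $N(X)$.

Fix a site $v$ that meets $X$. A *support* of $v$ is a path of false sites that avoids $v$, starts at a neighbor $v_1$ of $v$, and ends at the last site of some wire. Such a last site has weight $1$ and reserve $k-2\ge1$.

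A support contributes at least $w(v_1)$ points to $N(X)$. If $X$ misses $v_1$, this is (B). If $X$ meets $v_1$ and the path has one site, it is (A). Otherwise, $v_1$ contributes at least $w(v_1)-1$ points by (A) and (2). One more point comes from the first site of the path that $X$ misses, or from the last site if $X$ misses none.

We now choose disjoint supports of $v$.

*Case 1: $v$ is a gate center.* Take each output wire, and the last site of each false input wire. A false AND gate gets at least $(k-1)+1$ points. A false OR gate gets at least $(k-2)+2$.

*Case 2: $v$ is on a wire.* Follow the wire backward to its gate center, and then step to the last site of a false input wire of that gate. Such an input exists because the gate is false. It is a different wire from that of $v$, so this path is a support.

If $v$ is the last site of its wire, then (A) and this support give $(k-2)+2=k$ points. Otherwise, the rest of the wire is a second support, and a bridge next to $v$ also lies in $N(X)$. If $v$ is the center of a crossing, the two supports give $(k-1)+1$ points. For any other $v$, let $j$ be the weight of its neighbors on other wires. By the definition of $\rho$, the total is at least
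$$k-1-j+w(\text{predecessor of }v).$$
We have $j=0$ except at $c$ and $d$, where $j=1$ and the predecessor has weight $2$. So the total is at least $k$.

In each case $|Z|\ge|N(X)|\ge k$, a contradiction. □

The whole UDG is connected and has bounded degree. Its diameter is at most proportional to the number of rows plus columns of tiles. Every point has at least $k-1$ neighbors, so $P$ is a single DBSCAN cluster for every density threshold up to $k-1$.

**Theorem 3.3.** *In both hard settings, it is P-complete to decide whether a given point lies in a $k$-connected component, and whether it lies in the $k$-core. This holds even for connected UDGs of bounded degree.*

*Proof.* Peeling finds the core in polynomial time. Repeatedly splitting along vertex cuts of size less than $k$ does the same for the components (see the proof of Theorem 3.8).

The monotone circuit value problem is P-complete [20]. Treat the circuit as one module, and apply Lemma 2.1 and Algorithm 1. Both run in logarithmic space. By Lemma 3.2, the center of the output gate survives exactly when that gate is false, and P is closed under complement. □

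This already gives a polynomial bound without Hypothesis 1.1.

**Corollary 3.4.** *Suppose that for some $\varepsilon>0$, some language in P cannot be decided in space $O(N^\varepsilon)$ on inputs of length $N$. Then, for either problem in a hard setting, there is an $\alpha>0$ such that no deterministic algorithm with $m=n^\alpha$ takes $O(n^\alpha)$ rounds.*

*Proof.* To find the state of a machine after round $t$, recursively compute the state of each machine after round $t-1$, one at a time, and keep only the relevant messages. This simulates $O(n^\alpha)$ rounds in space $O(n^{2\alpha}\log n)$. By Theorem 3.3, the language reduces in logarithmic space to instances with $n=N^{O(1)}$. A small enough $\alpha$ gives a contradiction. □

### 3.2. Table Lookups in Small Area.

Using one copy of the table per step takes area $TS$, which leads only to a bound near $n/m$. We let each copy answer $\sqrt S$ successive lookups. The entries are spread at random over $\sqrt S$ rows, and each row has a few communication lines that are handed out as requests arrive.

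We encode each bit by two *rails*, one for each of its values, of which exactly one is true. An acyclic Boolean circuit then becomes an acyclic monotone circuit of proportional size. A *bus* is a chain of rail-wise OR gates along a row or column of modules. A module *writes* a word under a condition by taking the AND of each rail with the condition and feeding the results into the chain. A bus on which nothing is written has all its rails false.

Let $q=\sqrt S\ge2$, and view addresses as pairs $(x,y)\in\mathbb Z_q^2$. Choose $\pi(y)\in\mathbb Z_q$ uniformly and independently for each $y$, and assign $(x,y)$ to row $x+\pi(y)$. Divide the steps into *epochs* of $q$ consecutive steps, the last possibly shorter. Put $\lambda=\lceil\log_2(100qT)\rceil+1$.

An epoch has a control row above the rows $0,\dots,q-1$. It has one column for each of its steps $t$, followed by one table column for each $y\in\mathbb Z_q$. The epochs are placed from left to right. Only the state passes between them, along the control row.

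---
**Algorithm 2** The Circuit of One Epoch

**Input:** the state before the epoch
**Output:** the state after the epoch

1. Control module $t$ receives $z_{t-1}$, with address $(x_t,y_t)$, and sends $y_t$ down its column. Module $(i,t)$ writes the constant $\pi(i)$ on an upward bus if $y_t=i$. The control module then sends $i_t=x_t+\pi(y_t)$ down the column.
2. Each row passes to the right a list of at most $\lambda$ values, initially empty. Module $(i,t)$ appends $y_t$ if $i=i_t$, the value is new, and there is room. Its *selector* $j$ is true if $i=i_t$ and $y_t$ is entry $j$ of the updated list.
3. Each row has $\lambda$ request buses running right and $\lambda$ answer buses running left. Module $(i,t)$ writes $y_t$ on request bus $j$ if its selector $j$ is true.
4. Table module $(i,y)$ writes $D[i-\pi(y),y]$ on answer bus $j$ if all the rails that encode $y$ are true on request bus $j$.
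5. Module $(i,t)$ writes the content of answer bus $j$ on an upward data bus if its selector $j$ is true. Control module $t$ receives $e_t$ from this bus and sends $z_t=F(z_{t-1},e_t)$ to the right.

---

**Lemma 3.5.** *Algorithm 2 gives a modular circuit with $O(\sqrt S)\times O(T+\sqrt S)$ modules of size $\sigma=(|F|+\log T)^{O(1)}$. With probability at least $0.99$, its last state rails encode $z_T$.*

*Proof.* The size bounds follow from the description.

The addresses visited by the lookup chain do not depend on $\pi$. Fix a row $i$ and the set $Q$ of at most $q$ addresses visited in one epoch. The events $(i-\pi(y),y)\in Q$, for $y\in\mathbb Z_q$, are independent, and their probabilities sum to $|Q|/q\le1$. So at least $\lambda$ of them occur with probability at most $1/\lambda!\le1/(100qT)$. By a union bound, with probability at least $0.99$ no row receives $\lambda$ distinct addresses in any epoch. Assume this holds.

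Cut the circuit where each $e_t$ enters its control module. The rest is acyclic. Feed the correct table entry into every cut, and let $\Phi$ be the resulting assignment. All states, lists and selectors are correct in $\Phi$.

Everything written on request bus $j$ of a row equals entry $j$ of that row's list. So at most one table module writes on answer bus $j$, and it writes the requested entry. Each step column has exactly one true selector, so its data bus delivers exactly $D[x_t,y_t]$. Thus the values that arrive at the cuts equal those we fed in, and $\Phi$ is a fixed point of the uncut circuit. Every gate that is true in the least fixed point is therefore true in $\Phi$.

Suppose the least fixed point agrees with $\Phi$ on $z_0,\dots,z_{t-1}$. The selectors of step $t$ depend acyclically on these states alone, so they agree too. The true selector then forces, in turn, the rails of the request, of the answer, and of $e_t$ that are true in $\Phi$. So the two assignments agree on $e_t$, and hence on $z_t$. Induction on $t$ completes the proof. □

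### 3.3. The Lower Bound.

We choose the table slightly larger than the memory of a machine and spend the remaining area on steps.

**Theorem 3.6.** *Assume Hypothesis 1.1. Fix a hard setting, $\alpha\in(0,1)$ and $\varepsilon>0$, and let $m=n^\alpha$. The following hold for both the $k$-connected components and the $k$-core, even for randomized algorithms on polynomially many machines and UDGs of bounded degree.*

1. *No algorithm takes $O(n^{1-\varepsilon}/\sqrt m)$ rounds.*
2. *No algorithm takes $O(\sqrt m)$ rounds on the inputs whose clusters have at most $m^{1+\varepsilon}$ points and diameter at most $m^{1/2+\varepsilon}$.*

*Proof.* Lemmas 3.5, 2.1 and 3.2 turn a lookup chain into one cluster with
$$O\big((T\sqrt S+S)\sigma^2\big)\ \text{points and diameter}\ O\big((T+\sqrt S)\sigma\big).$$
If $\sigma^2\le m$, the cluster can be built in $O(1)$ rounds. Assign one machine to each module. By sorting and broadcasting, give it $F$, $z_0$, and the $O(1)$ values of $\pi$ and $D$ used by its module and the neighboring ones. It then generates its points locally. Add isolated points to make the total $n$.

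A solution of either problem tells which gate centers survive, so it reveals $z_T$ with probability at least $0.99\cdot2/3>3/5$. In both cases below, $T$ is a fixed power of $S$, and $m=\Theta(S^\gamma)$ for a constant $\gamma<1$. By choosing $\kappa$ small, we can make $\sigma$ smaller than any fixed positive power of $n$. Let $\eta>0$ be a sufficiently small constant.

For the first part, given $S$, choose $n$ and $T$ with
$$S=\Theta(n^{\alpha+2\eta}),\qquad T=\Theta(n^{1-\alpha/2-2\eta}),$$
and let $\sigma\le n^{\eta/3}$. Then $T\sqrt S+S=O(n^{1-\eta})$, so the cluster has $o(n)$ points. Since $2\eta<\varepsilon$, an algorithm with $O(n^{1-\alpha/2-\varepsilon})$ rounds solves the chain in $O(T^{1-\varepsilon'})$ rounds for some $\varepsilon'>0$. This contradicts the hypothesis.

For the second part, choose $n$ with $S=\Theta(m^{1+\eta})$, and let $T=\sqrt S$ and $\sigma\le m^{\eta/2}$. The cluster has $O(m^{1+2\eta})=o(n)$ points and diameter $O(m^{1/2+\eta})$. Now $O(\sqrt m)=O(T^{1/(1+\eta)})$ rounds contradict the hypothesis. □

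### 3.4. Matching Algorithms.

We first thin out the dense regions. Each machine then handles all the cuts inside its own part of the plane, so that every global cut must separate points near the borders of these parts. The thinning resembles marking schemes for UDGs [21]. Alternating local and global cuts is familiar from sequential algorithms [22].

Divide the plane or slab into square or cubic *cells* of side $r/2$, so that each cell is a clique. A cell is *big* if it has more than $k$ points. Mark the following points:

- all points of the cells that are not big, and $k+1$ points of each big cell;
- for each pair of cells joined by an edge, the endpoints of a greedy matching between them, stopped when it is maximal or has size $k$;
- for each such endpoint, $k$ of its neighbors in the other cell, or all of them if there are fewer.

The set $K$ of marked points has $O(1)$ points per cell. With polynomially many machines, we can list all edges and find $K$ in $O(1)$ rounds.

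**Lemma 3.7.** *The map $H\mapsto H\cap K$ is a bijection between the $k$-connected components of $G$ and those of $G[K]$. The component $H$ is the union of $H\cap K$ and the big cells $C$ with $C\cap K\subseteq H\cap K$.*

*Proof.* A big cell $C$ lies in a unique component $H_C$. Let $u\in C$ be unmarked, and let $v$ be a neighbor of $u$ in another cell $C'$. There are two cases.

- (a) The matching between $C$ and $C'$ has size $k$. Then $C\cup C'$ is $k$-connected, so $C'\subseteq H_C$.
- (b) The matching is maximal. Then $v$ is one of its endpoints and has $k$ marked neighbors in $C$, so $v\in H_C$.

Hence all neighbors of $u$ lie in $H_C$. Any component that contains $u$ shares more than $k$ points with $H_C$, so it equals $H_C$. This proves the second statement. It also shows that $|H\cap K|>k$ for every component $H$.

Let $Z\subseteq H\cap K$ with $|Z|<k$, and take a path in $H-Z$ between two marked points. Replace each unmarked point of the path, in a cell $C$, by the nonempty clique $(C\cap K)\setminus Z\subseteq H$. Steps inside a cell and steps between marked points remain possible. Any other step is repaired in case (a) by a matching edge that avoids $Z$, and in case (b) by a marked neighbor of $v$ outside $Z$. So $H\cap K$ is $k$-connected.

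Finally, every $k$-connected subgraph of $G[K]$ lies in some $H\cap K$, and two distinct components share fewer than $k$ points. This gives the bijection. □

Divide the plane or slab into square *regions* of side $r\lceil\sqrt m\rceil$, and let $Y$ be the set of points within distance $r$ of a border between regions. Among the $\lceil\sqrt m\rceil$ shifts of this grid by multiples of $(r,r)$, each point lies in $Y$ for $O(1)$ shifts. So in $O(1)$ rounds we can choose a shift with $|Y|=O(n/\sqrt m)$. Each region has $O(m)$ marked points. Write $N_U(X)=N(X)\cap U$.

---
**Algorithm 3** $k$-Connected Components of a UDG

**Input:** a point set $P$, a radius $r$
**Output:** the $k$-connected components of $G$

1. Compute $K$, the regions and $Y$. Start with one *part*, $U=K$.
2. While there are parts, process each part $U$ in parallel:
   - (i) For each region $R$ in parallel, as long as some nonempty $X\subseteq(U\cap R)\setminus Y$ has $|N_U(X)|<k$, report the $k$-connected components of $X\cup N_U(X)$ and delete $X$ from $U$.
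   - (ii) If $|U|\le k$, discard $U$. If $U$ is $k$-connected, report it and discard it.
   - (iii) Otherwise, find a partition $U=X_1\cup Z\cup X_2$ with $|Z|<k$, both $X_i$ nonempty, and no edge between $X_1$ and $X_2$. Replace $U$ by $X_1\cup Z$ and $X_2\cup Z$.
3. Keep the maximal reported sets and extend them by Lemma 3.7.

---

**Theorem 3.8.** *Fix $k\ge2$ and $\alpha\in(0,1)$, and let $m=n^\alpha$. For points in the plane or a slab, there are deterministic algorithms that compute:*

1. *the $k$-connected components in $O((n/\sqrt m)\log n)$ rounds on $n^{O(k)}$ machines;*
2. *the $k$-connected components in $O(1)$ rounds on polynomially many machines, if every cluster has diameter at most $\sqrt m$;*
3. *the $k$-core in $O(n/\sqrt m)$ rounds with $O(n)$ total memory.*

*Proof.* *First part.* In step (i) of Algorithm 3, a $k$-connected subgraph of $U$ that meets $X$ lies in $X\cup N_U(X)$. In step (iii), it lies in one of the two new parts. All reported sets are $k$-connected, so the maximal ones are the components of $G[K]$.

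The sum of $|U|-k+1$ over the parts with more than $k$ points never increases, so there are $O(n)$ parts at any time. A set $X$ in step (i) has no neighbors outside its region. Thus the regions are independent, and one machine handles each region of each part, finding $X$ by trying all small separators. Steps (ii) and (iii) test the connectivity of $U-Z$ for all $|Z|<k$ in parallel. This takes $O(\log n)$ rounds on $n^{O(k)}$ machines.

In step (iii), both $X_1$ and $X_2$ meet $Y$. Otherwise, a connected component of one of them would lie in a single region, avoid $Y$, and have fewer than $k$ neighbors in $U$, so step (i) would not have stopped. Each new part therefore has fewer points of $Y$ than its parent. The loop runs at most $|Y|+1$ times.

*Second part.* Give each marked point $p$ a machine that collects the $O(m)$ marked points within distance $r\sqrt m$ of $p$. These include all marked points of its cluster. The machine reports the components of $G[K]$ that contain $p$, and Lemma 3.7 extends them.

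*Third part.* The points of big cells are in the core. Every other cell has at most $k$ points, which we broadcast to the machines holding the $O(1)$ nearby cells, as in the range counting algorithm of [1]. In $O(1)$ rounds and linear memory, each of these points learns how many neighbors it has in big cells, and the list of its $O(1)$ other neighbors.

Each region has $O(m)$ such points, so the regions can be packed onto $O(n/m)$ machines. In each iteration, every region peels as far as it can and then reports its deleted points of $Y$ to their neighbors. If an iteration deletes no point of $Y$, peeling has finished. So there are at most $|Y|+1$ iterations of $O(1)$ rounds each. □

## 4. Conclusions and Open Problems

Replacing biconnectivity by $k$-connectivity in the refinement step of [1] gives a P-complete problem for $k\ge5$ in the plane, and for $k\ge3$ in every slab. Under Hypothesis 1.1, its round complexity on polynomially many machines with memory $n^\alpha$ has exponent exactly $1-\alpha/2$. Under the same hypothesis, the diameter assumption can be relaxed to $\sqrt m$ and to no larger power of $m$. The hardness results also hold for maximal $k$-edge-connected subgraphs, because the core in Lemma 3.2 is the only one with more than one vertex.

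The cases $k=3$ and $k=4$ in the plane remain open. Our crossing fails there because its center is deleted while four of its neighbors may still be present. We also leave open whether the first bound of Theorem 3.8 can be reached with near-linear total memory, and whether the exact exponent follows from an assumption like that of Corollary 3.4.
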